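# Separation for Staircase Neurons by Sorting: A Short Proof via Threshold Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh-Nguyen and Huchette showed that the ideal Cayley embedding formulation of a neuron with $n$ bounded inputs and a $k$-piece staircase activation can be separated in $O(n\log n+\max\{k,n\})$ time. We give a short, self-contained proof. A greedy argument shows that one explicit family of inequalities implies every valid inequality, and a single sort finds the most violated members of that family. The argument applies unchanged to any piecewise linear activation with $m$ distinct slopes, where it gives exact separation in $O(n\log n+m(n+k))$ time.

## 1. Introduction

A tiny change of input can cause a trained neural network to misclassify (Szegedy et al. 2014). Verification seeks a certificate that no such change exists. Many exact verifiers obtain one from a mixed-integer programming (MIP) model of the network, and many inexact verifiers from its linear relaxation. In both cases the model is assembled neuron by neuron. The strongest neuron formulations can have exponentially many inequalities, so they are used through a *separation procedure*, which supplies a violated inequality on demand.

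Anderson et al. (2020) gave an ideal formulation and a separation procedure for a ReLU neuron over a box, and Tjandraatmadja et al. (2020) described its projection onto the input and output variables. Convex hulls in those variables are also known for the sign activation (Han and Gómez 2021) and for convex and S-shaped activations (Carrasco and Muñoz 2024). Outside the neural network setting, Kis and Horváth (2022) characterized the facets of Cayley embeddings that have a certain network representation.

Our subject is the theorem of Anh-Nguyen and Huchette (2022) on *staircase* activations, a class that contains the ReLU and the quantized activations. Their proof, the only one we know, studies a linear program with $\Theta(nk)$ variables. Two inductions on bases show that its scaled extreme rays and extreme points are $\{0,\pm1\}$-vectors. Case analysis then leads to a set function, which is handled through a continuous extension, a sequence of knapsack problems and a rounding step. A further routine recovers the coefficients of the cut.

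This paper makes two contributions.

1. *A short proof for staircase activations.* We prove the theorem, with the same running time, from three elementary lemmas. No analysis of bases, extreme points or extreme rays is needed, and all coefficients of the cut come in closed form.
2. *Exact separation for every piecewise linear activation.* The same lemmas cover arbitrary slopes. This also repairs the earlier reduction of the general case to staircases, which gives valid cuts but can accept points outside the formulation (Example 1).

The ideas we combine are classical. Lemma 1 uses the greedy rule for the continuous knapsack problem (Dantzig 1957). Making a chain of inequalities tight at one greedy point and summing over level sets is the method of Edmonds (1970) and Lovász (1983). It works here because sections of a Cayley polytope are Minkowski sums (Huber et al. 2000), and slabs of a box are, after scaling, generalized polymatroids, a class closed under such sums (Frank 2011). The sorting order in Lemma 3 is the one used by Tjandraatmadja et al. (2020) and by Anh-Nguyen and Huchette (2022). Our proofs invoke none of these results.

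Section 2 states and normalizes the problem. Section 3 describes the formulation by explicit inequalities, and Section 4 turns that description into the separation procedure. Section 5 treats general piecewise linear activations.

## 2. Problem Formulation

Let $N=\{1,\dots,n\}$ and $K=\{1,\dots,k\}$. We write $x(J)=\sum_{j\in J}x_j$, and denote by $\Delta^k$ the standard simplex, with vertices $e^1,\dots,e^k$. Running time counts arithmetic operations and comparisons.

A neuron computes $g(x)=f(w\cdot x+b)$ on a box $D=\{x\in\mathbb R^n: l\le x\le u\}$. The activation $f$ has breakpoints $h_0<\dots<h_k$, where $[h_0,h_k]$ is the range of $w\cdot x+b$ on $D$. Between $h_{i-1}$ and $h_i$ we have $f(t)=a_it+d_i$. Continuity is not assumed.

**Definition 1.** We call $f$ a **staircase function** if all its slopes $a_i$ lie in $\{0,s\}$ for one real number $s$.

Put $D^i=\{x\in D: h_{i-1}\le w\cdot x+b\le h_i\}$ and $g_i(x)=a_i(w\cdot x+b)+d_i$. The *Cayley embedding formulation* of the neuron is the polytope
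$$
C(g)=\operatorname{conv}\{(p,\,g_i(p),\,e^i): i\in K,\ p\in D^i\},
$$
in variables $(x,y,z)$.

To *separate* a point $(\hat x,\hat y,\hat z)$ means to report that it lies in $C(g)$, or else to output a linear inequality that is valid for $C(g)$ and violated by the point. For $\hat z\in\Delta^k$ we also solve the problem of finding the best linear upper bound on $y$ at $(\hat x,\hat z)$:
$$
\min_{\alpha\in\mathbb R^n}\Psi(\alpha),\qquad 
\Psi(\alpha)=\alpha\cdot\hat x+\sum_{i\in K}\hat z_i\max_{p\in D^i}\bigl(g_i(p)-\alpha\cdot p\bigr). \tag{1}
$$
This form goes back to Anderson et al. (2020, Proposition 4). Dualizing its inner maxima gives the linear program solved by Anh-Nguyen and Huchette. The problem for lower bounds is (1) with $-f$ in place of $f$.

We simplify the data in $O(n+k)$ time, in three steps.

First, if $\hat z\notin\Delta^k$ or $\hat x\notin D$, then a simplex or box constraint separates the point. If $\hat z\in\Delta^k$ and $\hat x\notin D$, then also $\Psi\to-\infty$ along a coordinate direction. So we assume $\hat z\in\Delta^k$ and $\hat x\in D$.

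Second, a coordinate with $w_j=0$ or $l_j=u_j$ splits off from every $D^i$, and from $C(g)$, as a Cartesian factor $[l_j,u_j]$. The choice $\alpha_j=0$ is optimal for it in (1). We delete such a coordinate and add $w_jl_j$ to $b$.

Third, we substitute
$$
x_j'=w_jx_j-\min\{w_jl_j,w_ju_j\},\qquad y'=y-\sum_{i\in K}(a_ih_0+d_i)z_i,
$$
and set $u_j'=|w_j|(u_j-l_j)$ and $h_i'=h_i-h_0$. This affine change of variables is invertible, and $w\cdot x+b=x'(N)+h_0$. In (1) it only rescales the $\alpha_j$ and shifts the objective by a constant. Dropping the primes, we assume from now on that every $u_j>0$, that $h_0=0$ and $h_k=u(N)$, and that
$$
D^i=\{p: 0\le p\le u,\ h_{i-1}\le p(N)\le h_i\},\qquad g_i(p)=a_i\,p(N). \tag{2}
$$

## 3. Polyhedral Results

The slopes $a_i$ are arbitrary throughout this section.

### 3.1. Threshold Inequalities

For $S\subseteq K$ and $J\subseteq N$, define the linear function
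$$
T_{S,J}(x,z)=x(N\setminus J)+\sum_{i\in S}z_i\min\{u(J),h_i\}-\sum_{i\notin S}z_i\max\{h_{i-1}-u(J),0\}. \tag{3}
$$
Each such function gives an inequality on each piece, and a whole chain of these inequalities is tight at a single point.

**Lemma 1.** *Let $i\in K$.*

*(a) For all $S\subseteq K$, $J\subseteq N$ and $p\in D^i$,*
$$
T_{S,J}(p,e^i)\ \ge\ \begin{cases}p(N)&\text{if } i\in S,\\ 0&\text{if } i\notin S.\end{cases} \tag{4}
$$

*(b) Given $c\in\mathbb R^k$ and $\alpha\in\mathbb R^n$, put $S_\lambda=\{r\in K:c_r>\lambda\}$ and $J_\lambda=\{j\in N:\alpha_j\le\lambda\}$. There is one point $p\in D^i$ at which (4) is an equality for all the pairs $(S_\lambda,J_\lambda)$, $\lambda\in\mathbb R$.*

*Proof.* Inequality (4) says that
$$
\begin{aligned}
p(J)&\le\min\{u(J),h_i\} &&\text{if } i\in S,\\
p(N\setminus J)&\ge\max\{h_{i-1}-u(J),0\} &&\text{if } i\notin S.
\end{aligned} \tag{5}
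$$
Both lines are immediate from (2), which proves (a).

For (b), let $\tau$ be the point of $[h_{i-1},h_i]$ closest to $u(J_{c_i})$. Starting from $p=0$, raise the coordinates toward their upper bounds one at a time, in nondecreasing order of $\alpha_j$, and stop as soon as $p(N)=\tau$. This happens because $0\le\tau\le u(N)$, and it gives $p\in D^i$. Every $J_\lambda$ is an initial segment of the order, so
$$
p(J_\lambda)=\min\{u(J_\lambda),\tau\},\qquad p(N\setminus J_\lambda)=\max\{\tau-u(J_\lambda),0\}.
$$

If $i\in S_\lambda$, then $\lambda<c_i$, so either $\tau=h_i$ or $u(J_\lambda)\le u(J_{c_i})\le\tau<h_i$. Either way, $\tau$ may be replaced by $h_i$ in the first formula.

If $i\notin S_\lambda$, then $\lambda\ge c_i$, so either $\tau=h_{i-1}$ or $u(J_\lambda)\ge u(J_{c_i})\ge\tau>h_{i-1}$. Either way, $\tau$ may be replaced by $h_{i-1}$ in the second formula. Thus equality holds in (5). ∎

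### 3.2. Description of the Cayley Embedding

Let
$$
\rho_S(x,z)=\min_{J\subseteq N}T_{S,J}(x,z),
$$
which is a concave function. The sets $S=\emptyset$ and $S=K$ give two constraints that do not involve $y$:
$$
0\le\rho_\emptyset(x,z),\qquad x(N)\le\rho_K(x,z). \tag{6}
$$
To bound $y$, consider a vector $c\in\mathbb R^k$ whose distinct entries are $s_1<\dots<s_m$, and put
$$
R_c(x,z)=s_1\,x(N)+\sum_{v=2}^m(s_v-s_{v-1})\,\rho_{\{i\,:\,c_i\ge s_v\}}(x,z). \tag{7}
$$
In particular $R_0=0$. The next lemma says that no valid linear bound improves on $R_c$.

**Lemma 2.** *Let $c,\gamma\in\mathbb R^k$ and $\alpha\in\mathbb R^n$ satisfy $c_i\,p(N)\le\alpha\cdot p+\gamma_i$ for all $i\in K$ and $p\in D^i$. If $z\in\Delta^k$ and $(x,z)$ satisfies (6), then $R_c(x,z)\le\alpha\cdot x+\gamma\cdot z$.*

*Proof.* Choose $M$ larger than every $|c_i|$ and $|\alpha_j|$. With $S_\lambda$ and $J_\lambda$ as in Lemma 1, define a linear function on $\mathbb R^n\times\mathbb R^k$ by
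$$
L(x,z)=-M\,x(N)+\int_{-M}^{M}T_{S_\lambda,J_\lambda}(x,z)\,d\lambda .
$$
The integrand is a step function of $\lambda$, and it contains $x_j$ exactly when $\lambda<\alpha_j$. Hence $L(x,z)=\alpha\cdot x+\delta\cdot z$ for some $\delta\in\mathbb R^k$.

For each $i$, the point $p\in D^i$ of Lemma 1(b) gives
$$
\alpha\cdot p+\delta_i=L(p,e^i)=-M\,p(N)+\int_{-M}^{c_i}p(N)\,d\lambda=c_i\,p(N)\le\alpha\cdot p+\gamma_i .
$$
So $\delta\le\gamma$. Since $z\ge0$, it follows that
$$
\alpha\cdot x+\gamma\cdot z\ \ge\ L(x,z)\ \ge\ -M\,x(N)+\int_{-M}^{M}\rho_{S_\lambda}(x,z)\,d\lambda .
$$
By (6), the last integrand is at least $x(N)$ for $\lambda<s_1$ and at least $0$ for $\lambda\ge s_m$. For $s_{v-1}\le\lambda<s_v$ we have $S_\lambda=\{i:c_i\ge s_v\}$. The right-hand side is therefore at least $R_c(x,z)$. ∎

**Proposition 1.** *A point $(x,y,z)$ lies in $C(g)$ if and only if $z\in\Delta^k$, (6) holds, and*
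$$
y\le R_a(x,z),\qquad -y\le R_{-a}(x,z). \tag{8}
$$

*Proof.* These constraints define a convex set. For $p\in D^i$, Lemma 1(a) gives (6) at $(p,e^i)$. It also gives $R_c(p,e^i)\ge c_i\,p(N)$ for every $c$, because the resulting sum in (7) telescopes. So the set contains all points $(p,a_i\,p(N),e^i)$, and hence contains $C(g)$.

Conversely, let $(x,y,z)$ satisfy the constraints. It suffices to show that it satisfies every linear inequality valid for the polytope $C(g)$. Using $z(K)=1$ to absorb the constant term, and then scaling, we can write such an inequality as $\beta y\le\alpha\cdot x+\gamma\cdot z$ with $\beta\in\{0,1,-1\}$. Its validity is exactly the hypothesis of Lemma 2 for $c=\beta a$. Hence our point satisfies $\beta y\le R_{\beta a}(x,z)\le\alpha\cdot x+\gamma\cdot z$. ∎

A staircase function has at most two distinct slopes. With one slope, (8) is the equation $y=s_1x(N)$. With two slopes $s_1<s_2$, and $A=\{i:a_i=s_2\}$, it reads
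$$
s_2\,x(N)-(s_2-s_1)\,\rho_{K\setminus A}(x,z)\ \le\ y\ \le\ s_1\,x(N)+(s_2-s_1)\,\rho_A(x,z).
$$
Thus at most four sets $S$ occur in the description, namely $\emptyset$, $K$, $A$ and $K\setminus A$.

## 4. Separation Procedure

### 4.1. Minimization by Sorting

It remains to evaluate $\rho_S(\hat x,\hat z)$. Only $n+1$ of the $2^n$ sets $J$ need to be tried.

**Lemma 3.** *Number the coordinates so that $\hat x_1/u_1\ge\dots\ge\hat x_n/u_n$. For every $S\subseteq K$, some prefix $J=\{1,\dots,q\}$ with $0\le q\le n$ minimizes $T_{S,J}(\hat x,\hat z)$. Such a prefix can be found in $O(n+k)$ time.*

*Proof.* Put $\eta_i=h_i$ for $i\in S$ and $\eta_i=h_{i-1}$ for $i\notin S$, so that $\eta_1\le\dots\le\eta_k$. Up to a term independent of $J$, the value $T_{S,J}(\hat x,\hat z)$ equals
$$
\varphi(u(J))-\hat x(J),\qquad\text{where }\ \varphi(t)=\sum_{i\in K}\hat z_i\min\{t,\eta_i\}.
$$
Let $J^*$ be a minimizer, and let $\mu$ be a supergradient of the concave function $\varphi$ at $u(J^*)$. The set $J=\{j:\hat x_j>\mu u_j\}$ is a prefix, and it minimizes $\mu\,u(J)-\hat x(J)$ over all subsets of $N$. Therefore
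$$
\varphi(u(J))-\hat x(J)\le\varphi(u(J^*))+\mu\bigl(u(J)-u(J^*)\bigr)-\hat x(J)\le\varphi(u(J^*))-\hat x(J^*),
$$
and $J$ is a minimizer too.

To evaluate all prefixes, merge the increasing list of their values $t=u(J)$ with the sorted list $\eta_1,\dots,\eta_k$. During the merge, maintain $\hat x(J)$ and the two sums in
$$
\varphi(t)=\sum_{\eta_i\le t}\hat z_i\eta_i+t\sum_{\eta_i>t}\hat z_i .
$$
This takes $O(n+k)$ time. ∎

### 4.2. The Algorithm and Its Complexity

**Algorithm 1** (Separation over $C(g)$).

1. Simplify the data as in Section 2, and sort the ratios $\hat x_j/u_j$.
2. For each set $S$ occurring in (6) or (8), use Lemma 3 to find a set $J_S$ with $T_{S,J_S}(\hat x,\hat z)=\rho_S(\hat x,\hat z)$.
3. Replace each $\rho_S$ by $T_{S,J_S}$ in (6) and (8), obtaining four linear inequalities. If $(\hat x,\hat y,\hat z)$ violates one of them, return it in the original variables. Otherwise report that the point lies in $C(g)$.

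**Theorem 1** (Anh-Nguyen and Huchette 2022). *Let $f$ be a staircase function with $k$ pieces. In $O(n\log n+\max\{k,n\})$ time one can*

*(a) separate any point $(\hat x,\hat y,\hat z)$ over $C(g)$;*

*(b) when $\hat z\in\Delta^k$, find a minimizer of (1) and its value, or a direction along which $\Psi\to-\infty$.*

*Proof.* (a) Every $\rho_S$ appears on the larger side of its constraint with a positive coefficient, and $T_{S,J_S}\ge\rho_S$ everywhere. So the four linear inequalities are valid for $C(g)$. At $(\hat x,\hat y,\hat z)$ they have the same slacks as (6) and (8). By Proposition 1, Algorithm 1 is correct. It uses one sort and at most four calls to Lemma 3, and (3) gives all coefficients in $O(n+k)$ time.

(b) Suppose first that (6) fails at $(\hat x,\hat z)$. Then Step 3 forms a valid inequality $0\le\alpha\cdot x+\gamma\cdot z$ that is violated there. Validity means that $-\alpha\cdot p\le\gamma_i$ on $D^i$. Hence, as $t\to\infty$,
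$$
\Psi(t\alpha)\le\Psi(0)+t(\alpha\cdot\hat x+\gamma\cdot\hat z)\to-\infty .
$$

Now suppose that (6) holds. Lemma 2, with $c=a$ and with $\gamma_i$ equal to the inner maxima in (1), gives $\Psi(\alpha)\ge R_a(\hat x,\hat z)$ for every $\alpha$. Let $y\le\alpha^*\cdot x+\gamma^*\cdot z$ be the upper bound on $y$ formed in Step 3. Since it is valid,
$$
\Psi(\alpha^*)\le\alpha^*\cdot\hat x+\gamma^*\cdot\hat z=R_a(\hat x,\hat z).
$$
So $\alpha^*$ is optimal, with value $R_a(\hat x,\hat z)$. ∎

**Remark 1.** The remaining $\Theta(nk)$ variables in the linear program of Anh-Nguyen and Huchette are the dual multipliers of the inner maxima in (1). Each can be read from our output in constant time. For our minimizer the $i$-th inner objective is $a_i\,p(N)-\alpha^*\cdot p$, and for our direction it is $-\alpha\cdot p$. With $S$ the set that produced the output, this objective is a nonnegative multiple of $p(J_S)$ if $i\in S$, and of $-p(N\setminus J_S)$ if $i\notin S$. Up to that factor, the multipliers are those that derive (5):

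- The constraint $p(N)\le h_i$ has multiplier $1$ if $i\in S$ and $h_i<u(J_S)$, and $0$ otherwise.
- The constraint $p(N)\ge h_{i-1}$ has multiplier $1$ if $i\notin S$ and $h_{i-1}>u(J_S)$, and $0$ otherwise.
- The box constraints take the positive and negative parts of what remains of the objective vector.

## 5. Separation for General Piecewise Linear Activations

The staircase assumption entered the proof of Theorem 1 only in counting the sets $S$.

**Theorem 2.** *Let $f$ be any piecewise linear function, continuous or not, with $k$ pieces and $m$ distinct slopes. Then both tasks of Theorem 1 can be carried out in $O(n\log n+m(n+k))$ time.*

*Proof.* Constraints (6) and (8) involve $2m$ sets $S$, which can be listed in $O(mk)$ time. Algorithm 1 sorts once and then spends $O(n+k)$ time on each set. The proof of correctness is unchanged. ∎

Anh-Nguyen and Huchette (2022, Section 5) instead write $f$ as a sum of staircases, one per slope, and separate the summands individually. Their Lemma 4 asserts that $C(g)$ is obtained by letting the formulations of the summands share $x$ and $z$ and adding their outputs. The resulting set contains $C(g)$, so their cuts are valid. It can, however, be strictly larger, because different summands may represent $x$ by different convex combinations.

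**Example 1.** Take $n=1$, $w=1$, $b=0$, $D=[0,2]$ and breakpoints $0,1,2$. Let $f=f_1+f_2$, where $f_1(t)=\min\{t,1\}$ and $f_2(t)=2\max\{t-1,0\}$. Fix $x=1$ and $z=(\tfrac12,\tfrac12)$.

The inputs $1\in D^1$ and $1\in D^2$ show that $(1,1,z)\in C(f_1)$. The inputs $0\in D^1$ and $2\in D^2$ show that $(1,1,z)\in C(f_2)$. Adding the outputs therefore allows $y=2$. In $C(f)$, however, the two inputs must be $p\in[0,1]$ and $2-p$, which gives $y=(3-p)/2\le 3/2$.

Formula (7) avoids this loss because it uses the nested sets $\{i:a_i\ge s_v\}$ rather than the disjoint sets $\{i:a_i=s_v\}$.

## 6. Conclusion

The Cayley embedding formulation of a piecewise linear neuron over a box is described by the simplex constraints and four convex constraints built from the functions (3). A greedy point shows that this description is complete, and one sort suffices to evaluate it. This proves the separation theorem for staircase activations with its original running time, and gives exact separation for arbitrary piecewise linear activations.
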